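# A short proof of the spectral theorems for the quadratic kernel matrix of a Gaussian mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kammoun and Couillet proved that the centered quadratic kernel matrix of a Gaussian mixture with close class covariances has a semicircular bulk, and that its eigenvalues can accumulate at only two explicit points outside this bulk. We give a short proof under the same assumptions. Up to a vanishing error, the matrix is a rank-two perturbation of a matrix whose columns are conditionally centered and almost isotropic. The norm of the latter is bounded by an induction on its principal minors, which replaces the higher-order expansion of the Stieltjes transform in the original proof. The argument also counts the outliers, and recovers the resolvent equivalents and the results on spectral clustering.

**MSC2020 subject classifications:** Primary 60B20; secondary 15A18, 62H30.

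**Keywords and phrases:** Kernel random matrices, outliers, barrier method, spectral clustering.

## 1. Introduction

**Motivation.** Let $x_1,\dots,x_n\in\mathbb R^p$ be centered Gaussian observations from classes that differ only in their covariances. Kammoun and Couillet [12] studied spectral clustering of such data through the matrices

$$\tilde\Phi=\sqrt p\,\big\{(x_i^Tx_j)^2\,\boldsymbol\delta_{i\ne j}\big\}_{i,j=1}^n,\qquad \Phi=\tilde\Phi-\mathbb E\tilde\Phi .$$

To tell informative eigenvalues from noise, one must know where *all* the eigenvalues of $\Phi$ lie. This is the central result of [12], its Theorem 4. The proof there uses repeated Gaussian integration by parts to compute the corrections of orders $p^{-1/2}$, $p^{-3/4}$ and $p^{-1}$ to the expected Stieltjes transform. It then identifies each correction with a distribution and finds its support. We show that none of these corrections is needed.

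**Contributions and summary of the obtained results.** We write $\Phi=W+\theta(uv^T+vu^T)+E$ with $\|E\|\to0$, and establish a covariance estimate and a concentration estimate for one column of $W$. The proof then has three steps.

- A barrier that moves as rows and columns are added gives the sharp bound on $\|W\|$ (Proposition 1).
- A leading-order computation, far from the real axis, shows that the resolvent of $W$ acts as a scalar on $u$ and $v$ (Proposition 2).
- A $2\times2$ determinant locates the outliers.

We obtain all six theorems of [12] and keep their numbering. No result of that paper is used. We also prove that there are exactly two outliers above the threshold, which [12, Remark 1] supports by simulation only.

**Related works.** For data with i.i.d. coordinates, Cheng and Singer [6] found the limiting spectral distribution by a leave-one-out argument, a method we also use in Section 5.2. In that setting, sharp norm bounds were obtained by Fan and Montanari [10] and by Kogan, Nandy and Huang [13] through the combinatorics of high moments. These results do not cover general covariances.

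Our decomposition of $\Phi$ is Hoeffding's [11]. Its rank-two term appears in [10, Theorem 1.7] for identity covariance, and Mao and Muthukumar [14] use the same centering to bound the order of the norm for anisotropic data. The fourth-moment bound in Lemma 3 follows an idea of El Karoui [8]. The gradient estimates are close to [12, Lemmas 4 and 6], but we measure the matrix of a quadratic form in Frobenius norm, which the barrier requires. The determinant criterion is standard; see Benaych-Georges and Nadakuditi [3].

The barrier method is due to Batson, Spielman and Srivastava [2], and Srivastava and Vershynin [16] applied it to sample covariance matrices. Chafaï and Tikhomirov [5] reached the sharp edge by introducing *regularity shifts*. Webb and Lynch-Davies [17] govern these shifts by the Frobenius norm of the resolvent, and our two shifts are close analogues of theirs. These works treat sums of positive rank-one matrices, and the introduction of [5] asks whether the method adapts to symmetric matrices of Wigner type. We make this adaptation by running the barrier along principal minors.

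*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_i$ is the $i$-th canonical vector. The symbol $\mathbb E_i$ denotes expectation over $x_i$ alone. Constants $K$ do not depend on $p$, and "bounded" means bounded in norm uniformly in $p$.

We use a moment version of stochastic domination [9]. For deterministic $r$, we write $\xi\prec r$ or $\xi=O_\prec(r)$ if

$$\|\xi\|_{L^q}\le K_{q,\epsilon}\,p^\epsilon r\qquad\text{for all }q\ge1,\ \epsilon>0,$$

uniformly in the indices on which $\xi$ depends. Such bounds can be added and multiplied. They survive conditional expectations and maxima over polynomially many indices. If $\xi\prec p^{-\gamma}$ with $\gamma>0$, then $\xi\to0$ almost surely, by Markov's inequality and the Borel–Cantelli lemma.

## 2. Assumptions and main results

There are $c$ classes, with sizes $n_a$ and non-negative definite $p\times p$ matrices $C_a$. Let $C_{[i]}$ be the matrix of the class of observation $i$. The data are

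$$x_i=p^{-1/2}C_{[i]}^{1/2}Z_i,$$

where $Z=[Z_1,\dots,Z_n]$ has independent standard Gaussian entries. Put $C^\circ=\sum_a\frac{n_a}nC_a$ and $C_a^\circ=C_a-C^\circ$. The hypotheses are those of [12].

**Assumption 1.** *As $p\to\infty$, the ratios $n/p=c_0$ and $n_a/n=c_a$ are positive constants, the $C_a$ are bounded, and*

$$\tfrac1p\operatorname{tr}C_a^\circ C_b=O(p^{-1/2}),\qquad \tfrac1p\operatorname{tr}(C^\circ)^2=\tfrac{\omega}{\sqrt2}+O(p^{-1/2}),\qquad \big(\tfrac1p\operatorname{tr}(C^\circ)^4\big)^{1/2}=\tfrac\Omega{\sqrt2}+O(p^{-1/2}).$$

As the statements of [12] implicitly require, $\omega>0$, so that $\Omega\ge\omega>0$. Set

$$\sigma=\sqrt{c_0}\,\omega,\qquad \theta=c_0\Omega,\qquad \tilde\rho=\theta+\frac{\sigma^2}\theta=c_0\Omega+\frac{\omega^2}\Omega,\qquad u=\frac{1_n}{\sqrt n}.$$

Let $\mu$ be the semicircle law on $\mathcal S=[-2\sigma,2\sigma]$, let $m(z)=\int(t-z)^{-1}\mu(dt)$, and let $Q(z)=(\Phi-z)^{-1}$. Assumption 1 is in force throughout.

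**Theorem 1.** *Almost surely, the empirical spectral distribution of $\Phi$ converges weakly to $\mu$.*

**Theorem 2.** *For bounded deterministic $\mathbf a,\mathbf b\in\mathbb C^n$ and $z\in\mathbb C\setminus\mathbb R$,*

$$\mathbf a^TQ(z)\mathbf b-m(z)\,\mathbf a^T\mathbf b-\frac{\theta^2m(z)^3}{1-\theta^2m(z)^2}\,\mathbf a^Tuu^T\mathbf b\xrightarrow{\rm a.s.}0 .$$

Given $z_1,z_2$ and a diagonal matrix $D$, write

$$m_j=m(z_j),\qquad t_j=\theta m_j,\qquad \chi=\frac{\sigma^2m_1m_2}{1-\sigma^2m_1m_2},\qquad \bar D=\frac1n\operatorname{tr}D .$$

**Theorem 3.** *Let $\mathbf a,\mathbf b$ be as above, let $D$ be bounded, deterministic and diagonal, and let $z_1,z_2\in\mathbb C\setminus\mathbb R$. Then*

$$\mathbf a^TQ(z_1)DQ(z_2)\mathbf b-m_1m_2\big[\mathcal B(D)+\chi\bar D\,\mathcal B(I_n)\big]\xrightarrow{\rm a.s.}0,$$

*where*

$$\mathcal B(D)=\mathbf a^T\Big[D+\frac{t_1^2\,uu^TD}{1-t_1^2}+\frac{t_2^2\,Duu^T}{1-t_2^2}+\frac{\bar D\,t_1t_2(1+t_1t_2)\,uu^T}{(1-t_1^2)(1-t_2^2)}\Big]\mathbf b .$$

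In the notation of [12, (122), (124)], $g=m_1m_2\mathcal B(I_n)/(1-\sigma^2m_1m_2)$ and $\tilde r=m_1m_2(\mathcal B(D)-\mathbf a^TD\mathbf b)$. The main theorem is the following.

**Theorem 4** (Location of the eigenvalues)**.** *Let $\mathcal S_*=\mathcal S$ if $\Omega\le\omega/\sqrt{c_0}$, and $\mathcal S_*=\mathcal S\cup\{-\tilde\rho,\tilde\rho\}$ otherwise. For every $\epsilon>0$, almost surely for all large $n$, every eigenvalue of $\Phi$ is within $\epsilon$ of $\mathcal S_*$. In the second case, if $\epsilon$ is small enough, exactly one eigenvalue is within $\epsilon$ of $\tilde\rho$ and exactly one is within $\epsilon$ of $-\tilde\rho$.*

## 3. Applications: spectral clustering with $\tilde\Phi$

Let $\kappa\ge\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\tilde\Phi$, and put

$$\gamma=\frac{c_0}{\sqrt p}\operatorname{tr}(C^\circ)^2,\qquad \mathcal T_p=\Big\{\sqrt{\tfrac{c_ac_b}p}\,\operatorname{tr}C_a^\circ C_b^\circ\Big\}_{a,b=1}^c .$$

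The matrix $\mathcal T_p$ is bounded and non-negative definite, and it annihilates $(\sqrt{c_a})_a$. When $\mathcal T_p$ converges to some $\mathcal T$, let $\nu_1\ge\dots\ge\nu_{c-1}$ be the eigenvalues of $\mathcal T$ on the orthogonal complement of this vector, with orthonormal eigenvectors $V_1,\dots,V_{c-1}$.

**Theorem 5.** *Almost surely, $\kappa=\gamma+O(1)$. If $\mathcal T_p\to\mathcal T$ and $\nu_i>\omega/\sqrt{c_0}$, then*

$$\lambda_i\xrightarrow{\rm a.s.}\rho_i:=c_0\nu_i+\omega^2/\nu_i .$$

Let $j_a$ be the indicator vector of class $a$ and $D_a=\operatorname{diag}(j_a)$. Let $\hat u_i$ be a unit eigenvector for $\lambda_i$, and put $\alpha^i_a=j_a^T\hat u_i/\sqrt{n_a}$.

**Theorem 6.** *Suppose that $\mathcal T_p\to\mathcal T$, and that $\nu_i$ and $\nu_k$ are simple eigenvalues larger than $\omega/\sqrt{c_0}$. Put $\zeta_i=\omega^2/(c_0\nu_i^2)$. Then, almost surely,*

$$\alpha_a^i\alpha_b^i\to(1-\zeta_i)[V_iV_i^T]_{ab},\qquad \Big(\hat u_i-\frac{\alpha^i_aj_a}{\sqrt{n_a}}\Big)^TD_a\Big(\hat u_k-\frac{\alpha^k_aj_a}{\sqrt{n_a}}\Big)\to c_a\zeta_i\,\boldsymbol\delta_{i=k}.$$

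Both theorems are proved in Appendix A.

**Remark 1.** The restriction $\nu_i\notin\{\Omega,-\Omega\}$ of [12] is not needed. The square in $\zeta_i$ is missing from display (27) of [12], but is present in its Appendix C.2.

## 4. Mathematical tools and preliminary results

Put $X=[x_1,\dots,x_n]$ and

$$Y_i=x_ix_i^T-\frac{C_{[i]}}p,\qquad W_{ij}=\sqrt p\,\operatorname{tr}(Y_iY_j)\,\boldsymbol\delta_{i\ne j},\qquad v_i=\frac{\operatorname{tr}(Y_iC^\circ)}{\sqrt{c_0}\,\Omega}.$$

Let $w_i=We_i$, so that $\mathbb E_iw_i=0$. Let $G(z)=(W-z)^{-1}$. Let $G^{(i)}$ be the resolvent of $W$ with row and column $i$ deleted, padded with zeros to size $n\times n$. It does not depend on $x_i$.

### 4.1. Mathematical tools

We use the following classical facts.

1. *Poincaré inequality in $L^q$* [15]. If $f$ is a $\mathcal C^1$ function of a standard Gaussian vector, polynomially bounded together with its gradient, then $\mathbb E|f-\mathbb Ef|^q\le K_q\,\mathbb E\|\nabla f\|^q$ for $q\ge1$.

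2. *Burkholder's inequality* [4]. Martingale differences $d_k$ satisfy $\|\sum_kd_k\|_{L^q}^2\le K_q\sum_k\|d_k\|_{L^q}^2$ for $q\ge2$.

3. *Norm of a Gaussian matrix* [7]. For $t\ge0$, $\mathbb P(\|Z\|>\sqrt n+\sqrt p+t)\le e^{-t^2/2}$. Splitting $X$ into its $c$ classes gives $\|X\|\prec1$.

4. *Wick's formula.* For symmetric $A,B$ independent of $x_i$,
$$\mathbb E_i\big[\operatorname{tr}(Y_iA)\operatorname{tr}(Y_iB)\big]=2p^{-2}\operatorname{tr}(C_{[i]}AC_{[i]}B).\tag{1}$$

5. *Schur complement formulas* [1, Appendix A]. For $\Im z>0$,
$$G_{ii}=\frac{-1}{z+w_i^TG^{(i)}w_i},\qquad |\operatorname{tr}G-\operatorname{tr}G^{(i)}|\le\frac1{\Im z}.\tag{2}$$
Also, as one checks by applying $W-z$ to both sides,
$$G\mathbf b=G^{(i)}\mathbf b+\big(\mathbf b_i-w_i^TG^{(i)}\mathbf b\big)\,Ge_i .\tag{3}$$

6. *The function $m$* is a holomorphic bijection from $\mathbb C\setminus\mathcal S$ onto $\{0<|m|<1/\sigma\}$, with inverse
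$$z=-1/m-\sigma^2m.\tag{4}$$

### 4.2. Preliminary results

Since $C^\circ$ is an average of the $C_b$, Assumption 1 gives the first two estimates below. The third follows from the first by the Cauchy–Schwarz inequality.

$$\|C_a^\circ\|_F=O(p^{1/4}),\qquad \tfrac1p\operatorname{tr}C_aC_b=\tfrac\omega{\sqrt2}+O(p^{-1/2}),\qquad \tfrac2p\operatorname{tr}\big((C_aC^\circ)^2\big)=\Omega^2+O(p^{-1/4}).\tag{5}$$

Let $A$ be real symmetric and independent of $x_i$. Diagonalizing $C_{[i]}^{1/2}AC_{[i]}^{1/2}$ writes $\operatorname{tr}(Y_iA)$ as a weighted sum of independent centered squares of Gaussians. Burkholder's inequality then gives

$$\big(\mathbb E_i|\operatorname{tr}(Y_iA)|^q\big)^{1/q}\le K_q\|A\|_F/p.\tag{6}$$

We have $\|Y_j\|_F\prec1$. Hence, for bounded deterministic symmetric $B$ and $i\ne j$,

$$\operatorname{tr}(Y_iB)\prec p^{-1/2},\qquad \operatorname{tr}(BY_iBY_j)\prec p^{-1},\qquad x_i^Tx_j\prec p^{-1/2}.\tag{7}$$

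The last bound holds because, given $x_j$, the variable $x_i^Tx_j$ is centered Gaussian with variance at most $K\|x_j\|^2/p$.

**Lemma 1** (Decomposition)**.** *We have*

$$\Phi=W+\theta(uv^T+vu^T)+E,\qquad \|E\|\prec p^{-1/4}.$$

*For bounded deterministic $\mathbf a$ and bounded deterministic diagonal $D$, we have $\mathbf a^Tv\prec p^{-1/2}$ and $v^TDv-\bar D\prec p^{-1/4}$.*

*Proof.* For $i\ne j$, expand $(x_i^Tx_j)^2=\operatorname{tr}\big((Y_i+C_{[i]}/p)(Y_j+C_{[j]}/p)\big)$. This gives

$$E_{ij}=p^{-1/2}\big(\operatorname{tr}(Y_iC_{[j]}^\circ)+\operatorname{tr}(Y_jC_{[i]}^\circ)\big)\prec p^{-5/4}$$

by (5) and (6). Also $E_{ii}=-2\theta u_iv_i\prec p^{-1}$. Thus $\|E\|_F\prec p^{-1/4}$.

The $v_i$ are independent and centered, with $v_i\prec p^{-1/2}$. By (1) and (5), $n\mathbb Ev_i^2=1+O(p^{-1/4})$. Burkholder's inequality gives the last two claims. □

**Lemma 2** (Derivatives)**.** *The Jacobian $J_i$ of $Z_i\mapsto w_i$ satisfies $\|J_i\|\prec p^{-1/2}$. The differential of $Z\mapsto(W,v)$ satisfies $\|dW\|_F+\|dv\|\le L\|dZ\|_F$ with $L\prec p^{-1/2}$.*

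*Proof.* For $j\ne i$,

$$\nabla_{Z_i}W_{ij}=2C_{[i]}^{1/2}\big((x_j^Tx_i)\,x_j-C_{[j]}x_i/p\big).$$

The vectors $(x_j^Tx_i)x_j$ are the columns of $X$ times a diagonal matrix. Bounding the other term in Frobenius norm, we get

$$\|J_i\|\le K\Big(\|X\|\max_{j\ne i}|x_j^Tx_i|+\frac{\sqrt n\,\|x_i\|}p\Big)\prec p^{-1/2}.$$

The second claim follows because $dW=M+M^T$, where $M$ has columns $J_i\,dZ_i$, and because $v_i$ depends only on $Z_i$, with $\|\nabla v_i\|\le K\|x_i\|/\sqrt p$. □

**Lemma 3** (One column)**.** *Let $\Sigma_i=\mathbb E_i[w_iw_i^T]$. Then*

$$\Big\|\Sigma_i-\frac{\sigma^2}n(I_n-e_ie_i^T)\Big\|\prec p^{-5/4},\qquad \big\|\mathbb E_i[v_iw_i]\big\|\prec p^{-3/2}.\tag{8}$$

*Let the vector $\mathbf b$ and the matrix $A=A^T$, possibly complex, be functions of $(x_j)_{j\ne i}$, with $\|\mathbf b\|\le1$, $\|A\|_F\le1$ and $Ae_i=0$. Uniformly in these choices,*

$$w_i^T\mathbf b\prec p^{-1/2},\qquad w_i^TAw_i-\operatorname{tr}(\Sigma_iA)\prec p^{-1},\qquad w_i^TAw_i-\frac{\sigma^2}n\operatorname{tr}A\prec p^{-3/4}.\tag{9}$$

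*Proof.* Write $C=C_{[i]}$, and let $j,k,l$ range over indices different from $i$. By (1),

$$[\Sigma_i]_{jl}=\frac2p\operatorname{tr}(CY_jCY_l).$$

For the diagonal entries, (5) and (7) give $x_j^TCx_j=\omega/\sqrt2+O_\prec(p^{-1/2})$. Therefore

$$\operatorname{tr}(CY_jCY_j)=(x_j^TCx_j)^2+O_\prec(p^{-1})=\omega^2/2+O_\prec(p^{-1/2}).$$

For the other entries, put $N_{jl}=\operatorname{tr}(CY_jCY_l)\boldsymbol\delta_{j\ne l}\prec p^{-1}$. Then $[N^2]_{jj}\prec p^{-1}$. If $j\ne l$, the terms of $[N^2]_{jl}=\sum_{k\ne j,l}N_{jk}N_{kl}$ are $O_\prec(p^{-2})$, and they are independent given $x_j,x_l$. By (1) and (7), their conditional means are

$$2p^{-2}\operatorname{tr}(B_kY_jB_kY_l)\prec p^{-3},\qquad B_k=CC_{[k]}C .$$

Burkholder's inequality gives $[N^2]_{jl}\prec p^{-3/2}$. Hence $\|N\|^4\le\|N^2\|_F^2\prec p^{-1}$. Since $\omega^2/p=\sigma^2/n$, this proves the first bound in (8). The second follows from

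$$\mathbb E_i[v_iW_{ij}]=\frac{2p^{-3/2}}{\sqrt{c_0}\,\Omega}\operatorname{tr}(CC^\circ CY_j)\prec p^{-2}.$$

For (9), apply the Poincaré inequality in $Z_i$. The gradient of $w_i^T\mathbf b$ is $J_i^T\mathbf b$, so Lemma 2 gives the first bound. Applying that bound to the normalized rows of $A$ gives $\|Aw_i\|\prec p^{-1/2}$. The gradient $2J_i^TAw_i$ of $w_i^TAw_i$ therefore has norm $O_\prec(p^{-1})$, which gives the second bound. The third follows from (8) and the inequality $|\operatorname{tr}(MA)|\le\sqrt n\,\|M\|\|A\|_F$. □

## 5. Proof of the main results

### 5.1. The norm of $W$

**Proposition 1.** *Almost surely, $\limsup\|W\|\le2\sigma$.*

*Proof.* Let $H$ be either $W/\sigma$ or $-W/\sigma$, and fix $\epsilon>0$. The leading $k\times k$ block $H_k$ of $H$ depends only on $x_1,\dots,x_k$. Write

$$H_{k+1}=\begin{pmatrix}H_k&h_k\\h_k^T&0\end{pmatrix},\qquad R_k(\lambda)=(\lambda-H_k)^{-1}.$$

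Suppose that $\lambda>\lambda_{\max}(H_k)$ and that the Schur complement $d=\lambda-h_k^TR_k(\lambda)h_k$ is positive. Then block inversion gives

$$\lambda>\lambda_{\max}(H_{k+1}),\qquad \operatorname{tr}R_{k+1}(\lambda)=\operatorname{tr}R_k(\lambda)+\frac{1+h_k^TR_k(\lambda)^2h_k}d.\tag{10}$$

**Step 1: The barrier.** We define numbers $\ell_k>\lambda_{\max}(H_k)$, starting from $\ell_1=1+3\epsilon$. Given $\ell_k$, put

$$R_k=R_k(\ell_k),\qquad s_k=\frac{h_k^TR_k^2h_k}{\operatorname{tr}R_k^2},\qquad \ell_{k+1}=\ell_k+s_k+r_k,$$

where $r_k\ge0$ is the least number for which

$$\ell_{k+1}>\lambda_{\max}(H_{k+1})\quad\text{and}\quad \operatorname{tr}R_{k+1}(\ell_{k+1})^2\le n^{4/3}.$$

This number exists because, to the right of the spectrum, the trace decreases continuously from $\infty$ to $0$. For every outcome, $R_k$ is a positive definite function of $x_1,\dots,x_k$ with $\|R_k\|_F\le n^{2/3}$. We will see that the $s_k$ add up to about $1$ and the $r_k$ to $o(1)$.

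**Step 2: Probabilistic estimates.** Apply Lemma 3 with $i=k+1$, padding matrices with zeros. The choice $A=n^{-2/3}R_k$ gives

$$h_k^TR_kh_k-\tfrac1n\operatorname{tr}R_k\prec p^{-1/12}.$$

The matrix $A=R_k^2/\operatorname{tr}R_k^2$ is positive with trace one, so $\|A\|_F\le1$. This choice gives

$$\mathbb E_{k+1}s_k-\tfrac1n\prec p^{-5/4},\qquad s_k-\mathbb E_{k+1}s_k\prec p^{-1}.$$

In particular $s_k\|R_k\|\prec p^{-1/3}$. The variables $s_k-\mathbb E_{k+1}s_k$ are martingale differences, so $\sum_{j<k}s_j-k/n\prec p^{-1/4}$. Thus, almost surely for large $n$, the following bounds hold for all $k$:

$$h_k^TR_kh_k\le\frac1n\operatorname{tr}R_k+\epsilon,\qquad s_k\|R_k\|\le\epsilon,\qquad \Big|\sum_{j<k}s_j-\frac kn\Big|\le\epsilon.\tag{11}$$

**Step 3: A deterministic induction.** We claim that (11) implies

$$\operatorname{tr}R_k+n^{4/3}\sum_{j<k}r_j\le k\qquad(1\le k\le n).\tag{12}$$

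This holds for $k=1$, since $H_1=0$. Assume it for some $k<n$, and take $\lambda=\ell_k+s_k$. By (11) and (12),

$$\lambda\ge1+2\epsilon+\frac kn,\qquad h_k^TR_k(\lambda)h_k\le h_k^TR_kh_k\le\frac kn+\epsilon .$$

Hence $d\ge1+\epsilon$, and (10) applies. Passing from $R_k$ to $R_k(\lambda)$ replaces each eigenvalue $t$ by

$$\frac t{1+s_kt}=t-\frac{s_kt^2}{1+s_kt}\le t-\frac{s_kt^2}{1+\epsilon}.$$

Consequently, by the definition of $s_k$,

$$\operatorname{tr}R_{k+1}(\lambda)\le\operatorname{tr}R_k-\frac{s_k\operatorname{tr}R_k^2}{1+\epsilon}+\frac{1+h_k^TR_k^2h_k}{1+\epsilon}\le\operatorname{tr}R_k+1 .$$

By the minimality of $r_k$, the function $x\mapsto\operatorname{tr}R_{k+1}(x)$ has derivative $-\operatorname{tr}R_{k+1}(x)^2\le-n^{4/3}$ on $[\lambda,\lambda+r_k)$. So

$$\operatorname{tr}R_{k+1}\le\operatorname{tr}R_k+1-n^{4/3}r_k,$$

which proves (12) for $k+1$.

Taking $k=n$ in (12) gives $\sum_{j<n}r_j\le n^{-1/3}$. With (11), this yields

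$$\lambda_{\max}(H)<\ell_n\le2+4\epsilon+n^{-1/3}.$$

Let $\epsilon\to0$ along a sequence. □

### 5.2. The resolvent of $W$

**Proposition 2.** *Let each of $\mathbf a,\mathbf b$ be either a bounded deterministic vector or the vector $v$. Let $D$ be bounded, deterministic and diagonal. Almost surely, locally uniformly in $z,z_1,z_2\in\mathbb C\setminus\mathcal S$,*

$$\tfrac1n\operatorname{tr}G(z)\to m(z),\qquad \mathbf a^TG(z)\mathbf b-m(z)\,\mathbf a^T\mathbf b\to0,\tag{13}$$

$$\mathbf a^TG(z_1)DG(z_2)\mathbf b-m_1m_2\big(\mathbf a^TD\mathbf b+\chi\bar D\,\mathbf a^T\mathbf b\big)\to0.\tag{14}$$

Only (13) is needed for Theorems 1, 2, 4 and 5.

*Proof.* By Proposition 1 and Lemma 1, these expressions are almost surely holomorphic and uniformly bounded near any compact set for large $n$. The set $\mathbb C\setminus\mathcal S$ is connected. By Montel's theorem and the identity theorem, it suffices to prove almost sure convergence at a countable dense set of points with imaginary parts at least $2\sigma$. Fix such points. Then $\|G\|$, $\|G^{(i)}\|$ and $|m|$ are at most $1/(2\sigma)$.

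**Step 1: Diagonal entries.** By (9) and (2), $w_i^TG^{(i)}w_i=\frac{\sigma^2}n\operatorname{tr}G+O_\prec(p^{-1/4})$. By (2) and (4),

$$G_{ii}-m=mG_{ii}\big(w_i^TG^{(i)}w_i-\sigma^2m\big)=\sigma^2mG_{ii}\big(\tfrac1n\operatorname{tr}G-m\big)+O_\prec(p^{-1/4}).$$

Since $\sigma^2|mG_{ii}|\le1/4$, we get $\max_i|G_{ii}-m|\prec p^{-1/4}$. This proves the first part of (13).

**Step 2: Bilinear forms.** Since $dG=-G\,(dW)\,G$, Lemma 2 bounds the gradients in $Z$ of

$$\mathbf a^TD\mathbf b,\qquad \mathbf a^TG\mathbf b,\qquad F(D):=\mathbf a^TG(z_1)DG(z_2)\mathbf b$$

by $KL(1+\|v\|)^2$. By the Poincaré inequality, each of these variables is within $O_\prec(p^{-1/2})$ of its mean. It remains to compute the means.

The vector $G^{(i)}\mathbf b$ does not depend on $x_i$, even when $\mathbf b=v$, because $G^{(i)}e_i=0$. Thus $\xi_i:=w_i^TG^{(i)}\mathbf b\prec p^{-1/2}$ by (9), and $\|\xi\|\prec1$. The $i$-th coordinate of (3) reads $[G\mathbf b]_i=G_{ii}(\mathbf b_i-\xi_i)$. By Step 1,

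$$\|G\mathbf b-m(\mathbf b-\xi)\|\prec p^{-1/4}.\tag{15}$$

Moreover,

$$\mathbb E[\mathbf a^TD\xi]=\sum_iD_{ii}\,\mathbb E\big[(\mathbb E_i[\mathbf a_iw_i])^TG^{(i)}\mathbf b\big]\prec p^{-1/2}.\tag{16}$$

Indeed, $\mathbb E_i[\mathbf a_iw_i]$ vanishes if $\mathbf a$ is deterministic, and it is bounded in (8) if $\mathbf a=v$. Now (15) and (16), with $D=I_n$, give $\mathbb E[\mathbf a^TG\mathbf b-m\,\mathbf a^T\mathbf b]\prec p^{-1/4}$. This completes the proof of (13).

**Step 3: Two resolvents.** Define $\xi$ from $(z_2,\mathbf b)$, and $\xi'$ in the same way from $(z_1,\mathbf a)$. By (8),

$$\mathbb E_i[\xi_i'\xi_i]=\frac{\sigma^2}n\big(G^{(i)}(z_1)\mathbf a\big)^TG^{(i)}(z_2)\mathbf b+O_\prec(p^{-5/4}).$$

By (3), $\frac1n\sum_i\|G^{(i)}\mathbf b-G\mathbf b\|\le Kn^{-1/2}\|\mathbf b-\xi\|\prec p^{-1/2}$, and likewise for $\mathbf a$. Therefore

$$\mathbb E[\xi'^TD\xi]=\sigma^2\bar D\,\mathbb EF(I_n)+O_\prec(p^{-1/4}).$$

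Insert (15) into both sides of the form $F(D)$, and use (16) for the cross terms. Removing the expectations by Step 2, we obtain

$$F(D)=m_1m_2\big(\mathbf a^TD\mathbf b+\sigma^2\bar DF(I_n)\big)+O_\prec(p^{-1/4}).$$

Solving this equation for $D=I_n$ and substituting back gives (14). □

### 5.3. Proof of Theorem 1

By (13), the spectral distribution of $W$ converges weakly to $\mu$ almost surely. By interlacing and Weyl's inequality, the two perturbations in Lemma 1 do not change this limit. □

### 5.4. Proofs of Theorems 2 and 3

All limits below are almost sure. The scalars $\alpha=u^TQ\mathbf b$ and $\beta=v^TQ\mathbf b$ are bounded. Lemma 1 and the resolvent identity give, in norm,

$$Q\mathbf b=G(\mathbf b-\theta\beta u-\theta\alpha v)+o(1).$$

Multiply by $u^T$ and by $v^T$, and put $t=\theta m(z)$. By (13) and Lemma 1,

$$\alpha=m\,u^T\mathbf b-t\beta+o(1),\qquad \beta=-t\alpha+o(1).$$

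Since $t$ is not real, $t^2\ne1$. Solving the system yields

$$Q(z)\mathbf b=G(z)\mathbf b(z)+o(1),\qquad \mathbf b(z):=\mathbf b+\frac{u^T\mathbf b}{1-t^2}\,(t^2u-tv).$$

Theorem 2 follows from (13) and $\mathbf a^Tv\to0$. Define $\mathbf a(z)$ in the same way. Lemma 1 gives $\mathbf a(z_1)^TD\,\mathbf b(z_2)=\mathcal B(D)+o(1)$, so Theorem 3 follows from (14) by bilinearity. □

### 5.5. Location of the eigenvalues (proof of Theorem 4)

By Lemma 1 and Weyl's inequality, we may replace $\Phi$ by $\Phi_0=W+\theta(uv^T+vu^T)$. We work on the almost sure event on which the limits above hold. On this event $\|\Phi_0\|$ is bounded, and $W$ eventually has no eigenvalue in any given compact subset of $\mathbb C\setminus\mathcal S$.

In such a subset, the eigenvalues of $\Phi_0$ are the zeros, with multiplicity, of

$$\frac{\det(\Phi_0-z)}{\det(W-z)}=(1+\theta\,u^TGv)^2-\theta^2(u^TGu)(v^TGv).$$

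We have $u^Tv\to0$ and $\|v\|\to1$. By (13), this function converges locally uniformly on $\mathbb C\setminus\mathcal S$ to $1-\theta^2m(z)^2$.

By item 6 of Section 4.1, the limit has no zero if $\theta\le\sigma$, that is, if $\Omega\le\omega/\sqrt{c_0}$. Otherwise it has exactly two zeros, both simple, at $\pm(\theta+\sigma^2/\theta)=\pm\tilde\rho$. Hurwitz's theorem completes the proof. □

**Remark 2.** For real $z\notin\mathcal S_*$, we have just shown that $t^2\ne1$ and that $\|Q(z)\|$ is almost surely bounded for large $n$. Section 5.4 therefore proves Theorems 2 and 3 on all of $\mathbb C\setminus\mathcal S_*$.

## Appendix A. Proofs of Theorems 5 and 6

All estimates are almost sure, and errors are measured in norm.

### A.1. Proof of Theorem 5

Let $U$ be the $n\times c$ matrix with orthonormal columns $j_a/\sqrt{n_a}$. The off-diagonal entries of $\mathbb E\tilde\Phi$ are $p^{-3/2}\operatorname{tr}C_{[i]}C_{[j]}$, and filling in the diagonal by the same formula costs $O(p^{-1/2})$. Substituting $C_a=C^\circ+C_a^\circ$ and using Lemma 1, we find

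$$\tilde\Phi=\gamma uu^T+uy^T+yu^T+W+c_0U\mathcal T_pU^T+o(1),$$

where $y_i=\theta v_i+\sqrt n\,p^{-3/2}\operatorname{tr}C_{[i]}^\circ C^\circ$. Here $\|y\|=O(1)$, and $\gamma$ is of order $\sqrt p$. Weyl's inequality gives $\kappa=\gamma+O(1)$.

Let $\hat u$ be a unit eigenvector for $\kappa$, and put $P=I_n-uu^T$ and $\hat P=I_n-\hat u\hat u^T$. Since $\kappa P\hat u=P\tilde\Phi\hat u=O(1)$,

$$\|\hat P-P\|=\|\hat Pu\|=\|P\hat u\|=O(1/\gamma).$$

Suppose that $\mathcal T_p\to\mathcal T$. The vectors $f_k=UV_k$ are orthonormal and orthogonal to $u$, so

$$\hat P\tilde\Phi\hat P=M+o(1),\qquad M=PWP+c_0\sum_{k<c}\nu_kf_kf_k^T.\tag{17}$$

The left side has the same eigenpairs as $\tilde\Phi$, except that $\kappa$ is replaced by $0$.

We have $\|PWP\|\le\|W\|$. Locally uniformly on $\mathbb C\setminus\mathcal S$,

$$(PWP-z)^{-1}f_k=Gf_k-\frac{u^TGf_k}{u^TGu}\,Gu=Gf_k+o(1).\tag{18}$$

The first equality holds because the middle vector is orthogonal to $u$ and $P(W-z)$ maps it to $f_k$. The second follows from (13) and $m\ne0$. Hence

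$$\frac{\det(M-z)}{\det(PWP-z)}\longrightarrow\prod_{k<c}\big(1+c_0\nu_km(z)\big).$$

By (4), the zeros of the limit are the $\rho_k$ with $c_0\nu_k>\sigma$, and they are ordered as the $\nu_k$ are. Hurwitz's theorem and (17) finish the proof. □

### A.2. Proof of Theorem 6

Put $\psi_i=(PWP-\rho_i)^{-1}f_i/m(\rho_i)$. Since $m(\rho_i)=-1/(c_0\nu_i)$, equations (13) and (18) give

$$(M-\rho_i)\psi_i\to0,\qquad U^T\psi_i\to V_i .$$

Since $\sigma^2m(\rho_i)^2=\zeta_i$, equations (14) and (18) give

$$\|\psi_i\|^2\to\frac1{1-\zeta_i},\qquad \psi_i^TD_a\psi_k\to[V_i]_a[V_k]_a+\frac{c_a\zeta_i}{1-\zeta_i}\,\boldsymbol\delta_{i=k}.$$

As $\nu_i$ is simple, Section A.1 shows that $\lambda_i$ is eventually the only eigenvalue of $\hat P\tilde\Phi\hat P$ in a fixed neighborhood of $\rho_i$. Thus, for a suitable choice of sign,

$$\hat u_i=\sqrt{1-\zeta_i}\,\psi_i+o(1).$$

This gives the first limit in Theorem 6. The second quantity in that theorem equals $\hat u_i^TD_a\hat u_k-\alpha_a^i\alpha_a^k$, so it converges to $c_a\zeta_i\boldsymbol\delta_{i=k}$. □
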